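# Error Exponents of Phase-Oscillator Models of Response Selection on Circles and Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of Kuramoto oscillators can store a conditioned response in its couplings and recover it by phase locking. In this article we ask how fast the probability of an error of fixed size can decay as the response time grows. We allow $N$ oscillators, arbitrary natural frequencies and phase lags, and couplings of strength at most $\alpha$. We assume a normal phase reset, couplings that vary continuously with the conditioned response, and a continuous readout of the phase differences. For a circle of responses the best exponential rate is exactly $N\alpha$. For an interval it lies between $\lfloor N^2/16\rfloor\alpha$ and $N^2\alpha/2$. More generally, for a compact connected polyhedron with more than one point, the rate is of order $N^2$ if the polyhedron is contractible and at most of order $N$ otherwise. Couplings learned from zero by the all-to-all Hebbian rule never give more than $N\alpha$. Thus the three-oscillator model of Suppes, de Barros and Oas has the best rate possible for its size. Its all-to-all extension is optimal on the circle, but loses a factor of order $N$ on the interval.

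## 1. Introduction

A physical system that selects a response in finite time will sometimes fail to finish. Stimulus-response (SR) theory describes the variability of responses by a smearing distribution (Suppes, 1960), and has been tested in experiments whose responses are points on a circle (Suppes et al., 1964). Suppes, de Barros and Oas (2012), hereafter SBO, proposed a mechanism for this distribution; see also de Barros and Oas (2012). Three phase oscillators with learned couplings are reset at random and evolve for a fixed time, after which their phase differences give the response. It is natural to ask how much more reliable this computation could be with other couplings, other readouts, or more oscillators.

SBO estimated the time of convergence by linearizing at the stable fixed point. Taga (2026) has since solved the identical three-oscillator equations explicitly. For larger networks there are conditions for synchronization from almost every initial state (McRae, 2025), and studies of synchronization in minimum time under external control (O'Keeffe, 2026). We know of no earlier work that optimizes the decay of the error probability over all networks and readouts.

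The closest ideas come from other fields. Continuity prevents a circuit from always deciding in bounded time (Marino, 1981), and redundancy does not cure this failure in synchronizers (Kleeman and Cantoni, 1986). Topology also obstructs the global stabilization of rotations (Bhat and Bernstein, 2000). In social choice, continuous, anonymous and unanimous aggregation for every number of voters requires a contractible polyhedron of alternatives (Chichilnisky and Heal, 1983; Weinberger, 2004). We find a quantitative, dynamical counterpart of that distinction. When couplings and readouts are continuous, contractibility decides whether the best error exponent is quadratic in the number of oscillators or at most linear.

In Section 2 we state the assumptions, and in Section 3 we describe the ideas informally. Section 4 contains the theorems, and Section 5 applies them to the model of SBO. The proofs are in the Appendix.

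## 2. Response Selection

### 2.1. General Assumptions

The set $R$ of responses is a compact connected polyhedron with more than one point, with a metric $\operatorname{dist}$. The main examples are the circle and the interval. There are $N=d+1\ge2$ oscillators, with phases $\varphi_0,\dots,\varphi_d$. The differences $\psi_j=\varphi_j-\varphi_0$ form a point $\psi$ of the torus $\mathbb T^d$.

We fix bounds $A_0,\dots,A_d\ge0$ on the couplings that leave each oscillator, and put
$$\Lambda=A_0+\dots+A_d>0 .$$
In the model of SBO every $A_j$ equals $\alpha$, so that $\Lambda=N\alpha$. An *oscillator model* for $R$ is defined by four assumptions.

**A1.** During the computation of a response,
$$\frac{d\varphi_i}{dt}=\omega_i-\sum_{j\ne i}k_{ij}\sin(\varphi_i-\varphi_j+\delta_{ij}),\qquad 0\le k_{ij}\le A_j. \tag{1}$$
No symmetry is required, and the $\omega_i$ are arbitrary constants.

**A2.** The couplings $k_{ij}e^{\mathrm i\delta_{ij}}$ are continuous functions of the conditioned response $y\in R$. We write $F_y^t$ for the resulting flow on $\mathbb T^d$.

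**A3.** The initial phases are independent and normal, with mean zero and variance $\sigma^2>0$.

**A4.** The response at time $t$ is $b(\psi(t))$, where the *readout* $b:\mathbb T^d\to R$ is continuous.

Let $\mu$ be the uniform probability measure on $\mathbb T^d$. By A3, the density of $\psi(0)$ lies between two positive constants that depend only on $N$ and $\sigma$. Up to such constants, probabilities may therefore be computed with $\mu$. We measure distances on $\mathbb T^d$ by the norm $\|v\|=\max_i v_i-\min_i v_i$, where $v_0=0$.

### 2.2. The Error Exponent

The tail of the smearing distribution at time $t$ is
$$P_y(t,\eta)=P\{\operatorname{dist}(b(F_y^t\psi(0)),y)>\eta\}.$$
The *error exponent* of a model is
$$\inf_{\eta>0}\ \liminf_{t\to\infty}\ -\frac1t\log\sup_{y\in R}P_y(t,\eta).$$
We write $E(R)$ for its supremum over all models with the given bounds $A_j$.

## 3. Overview of the Argument

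Late errors typically come from trajectories that linger near a saddle. Lingering for a time $t$ requires a precision of about $e^{-\lambda t}$ in each direction that is unstable at rate $\lambda$, and (1) permits no rate above $\Lambda$. To obtain an exponent larger than $\Lambda$, the readout must be correct along the unstable manifolds of all saddles with few unstable directions.

*Circle.* A continuous model cannot correct even one unstable direction, so the exponent stops at $\Lambda$.

*Interval.* If one strong oscillator drives all the others, their median is correct until half of them are late. An intersection argument on the torus shows that no continuous readout does better.

*Weak couplings.* When every coupling is at most $\alpha$, a strong driving signal must be assembled from many oscillators. Mutual attraction does not achieve this reliably, because the network can linger at a state where the signals cancel. We instead detune a chain of oscillators so that the stable and unstable positions of each lie close together. Their sum is then large at every fixed point, stable or not.

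## 4. Error Exponents of Oscillator Models

### 4.1. Lower Bounds on the Error

Let $\eta_0>0$ be such that two continuous maps into $R$ are homotopic whenever they are everywhere less than $\eta_0$ apart. For the circle with arc length, $\eta_0=\pi$ will do.

**Theorem 1.** *Suppose $\pi_n(R)\neq0$ for some $n\ge1$, and let $0<\eta<\eta_0$. Given a model, choose $h>0$ so that $\|\psi-\psi'\|<h$ implies $\operatorname{dist}(b(\psi),b(\psi'))<(\eta_0-\eta)/2$. Then for all $t\ge0$,*
$$\sup_yP_y(t,\eta)\ge c_n\min\Big\{1,\frac h\sigma e^{-\Lambda t}\Big\}^{n},$$
*where $c_n>0$ depends only on $n$. Hence $E(R)\le n\Lambda$.*

The next bound holds for every $R$, even if only two responses are ever conditioned.

**Theorem 2.** *For every model, and all $y,y'$ with $\operatorname{dist}(y,y')\ge4\eta>0$, there is $c>0$ such that for all $t\ge0$,*
$$P_y(t,\eta)+P_{y'}(t,\eta)\ge c\,e^{-\lfloor N/2\rfloor\Lambda t}.$$
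*Hence $E(R)\le\lfloor N/2\rfloor\Lambda$.*

We now turn to learned couplings. Under the rule of SBO, $k_{ij}e^{\mathrm i\delta_{ij}}$ relaxes toward $\alpha e^{\mathrm i(\varphi_i-\varphi_j)}$ during reinforcement, at a rate common to all pairs. Suppose all $N$ oscillators take part in every trial and the couplings start at zero. After any history of reinforcement we then have
$$k_{ij}e^{\mathrm i\delta_{ij}}=\alpha\int e^{\mathrm i(\xi_i-\xi_j)}\,dQ(\xi)\qquad(i\ne j), \tag{2}$$
where $Q$ is a positive measure of mass at most one. We call such couplings *all-to-all Hebbian*. The opposite sign convention for $\delta_{ij}$ gives the same class.

**Theorem 3.** *Suppose the couplings for $y$ and $y'$ are all-to-all Hebbian, and $\operatorname{dist}(y,y')>2\eta$. For any natural frequencies and any measurable readout, continuous or not,*
$$P_y(t,\eta)+P_{y'}(t,\eta)\ge c\,e^{-N\alpha t},$$
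*where $c>0$ depends only on $N$ and $\sigma$.*

### 4.2. Networks that Attain the Bounds

For a pattern $\xi\in\mathbb T^d$, with $\xi_0=0$, consider the all-to-all network
$$\frac{d\varphi_i}{dt}=\omega_0-\sum_jA_j\sin(\varphi_i-\varphi_j-\xi_i+\xi_j). \tag{3}$$
When every $A_j=\alpha$, its couplings have the form (2).

**Theorem 4.** *For the network (3) and every $\varepsilon>0$,*
$$P\{\|\psi(t)-\xi\|\ge\varepsilon\}\le C(1+\Lambda t)^{N-2}e^{-\Lambda t},$$
*where $C$ depends only on $N$, $\sigma$ and $\varepsilon$. Consequently $E(\text{circle})=\Lambda$ and $E(\text{interval})\ge\Lambda$, for all bounds $A_j$.*

Theorem 2 is attained when one oscillator supplies all the coupling.

**Theorem 5.** *If $A_0=\Lambda$, then $E(\text{interval})=\lfloor N/2\rfloor\Lambda$.*

Our main construction shows that no strong oscillator is needed to reach this order of magnitude.

**Theorem 6.** *Let $R\subset\mathbb R^m$ be contractible, and let $\ell=\lfloor(N-m)/2\rfloor\ge1$. Number the oscillators so that $A_0\ge\dots\ge A_d$. For every integer $M$ with $0\le M<\ell$,*
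$$E(R)\ge(\ell-M)(A_0+\dots+A_M).$$
*The networks used are feedforward and have unequal natural frequencies.*

The choice $M+1=\lfloor(\ell+1)/2\rfloor$ gives $E(R)\ge\lfloor(\ell+1)^2/4\rfloor\Lambda/N$. By Whitehead's theorem, a connected polyhedron that is not contractible has a nonzero homotopy group. We obtain the following alternative.

**Corollary 1.** *Let every $A_j=\alpha$.*

1. *If $R$ is not contractible, then $E(R)\le nN\alpha$, where $n$ depends only on $R$. For the circle, $E(R)=N\alpha$.*
2. *If $R\subset\mathbb R^m$ is contractible and $N\ge m+2$, then*
$$\Big\lfloor\frac{(N-m+1)^2}{16}\Big\rfloor\alpha\ \le\ E(R)\ \le\ \frac{N^2}{2}\,\alpha .$$

## 5. Comparison with the Three-Oscillator Model

After complete conditioning, the network of SBO (their Appendix A.1) is (3) with $N=3$, $A_j=\alpha$ and $\xi_2=\xi_1-\pi$. By Theorem 4, an error of fixed size has probability $O(te^{-3\alpha t})$. By Theorem 2, no three-oscillator model with couplings at most $\alpha$ has an exponent above $3\alpha$. Asymmetric couplings, other lags, unequal frequencies and other continuous readouts therefore cannot improve their exponent.

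SBO read the response from the contrast $(I_1-I_2)/(I_1+I_2)$, where $I_j$ is proportional to $1+\cos\psi_j$. This function is undefined at $\psi=(\pi,\pi)$, but Section A.3 shows that the limit $3\alpha$ still applies to it. The upper bound on the error also applies, since the contrast is uniformly continuous near the stored patterns.

Linearization gives phase errors proportional to $e^{-3\alpha t}$, which suggests a mean squared error of order $e^{-6\alpha t}$. Our bounds show that the worst mean squared error is at least of order $e^{-3\alpha t}$. The rare trials that have not yet locked account for the difference.

Table 1 shows what happens when oscillators are added. On the interval, all-to-all Hebbian couplings are strictly suboptimal for every $N\ge17$.

**Table 1.** Best error exponents under A1–A4, with couplings at most $\alpha$.

| | Circle | Interval |
|---|---|---|
| Three oscillators, any couplings | $3\alpha$ | $3\alpha$ |
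| $N$ oscillators, all-to-all Hebbian | $N\alpha$ | $N\alpha$ |
| $N$ oscillators, any couplings | $N\alpha$ | between $\lfloor N^2/16\rfloor\alpha$ and $N^2\alpha/2$ |

## 6. Conclusions and Final Remarks

Under A1–A4, the room for improving the model of SBO depends on the shape of the response set. On a circle its all-to-all architecture has the best exponent at every size. On an interval a different architecture gains a factor of order $N$, and no larger order of gain is possible.

Continuity matters in the first statement. If the couplings may jump at one response, the circle can be cut open and treated as an interval. Rescaling the contrast to $(0,2\pi)$, as SBO do in their simulations, is such a cut. It brings no gain in exponent with three oscillators, or with all-to-all Hebbian couplings.

Theorem 6 is asymptotic. We do not estimate the response time at which its advantage begins, and its readout comes from an extension theorem. We have not determined the constant between $1/16$ and $1/2$, whether order $N^2$ is possible with equal natural frequencies, or whether Theorem 1 is sharp for $n\ge2$.

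## Appendix A. Proofs

Section A.1 bounds the separation of trajectories. Sections A.2 and A.3 prove Theorems 1–3, and Section A.4 proves Theorems 4 and 5. Sections A.5–A.7 contain the construction for Theorem 6.

### A.1. Separation of trajectories

**Lemma 1.** *Every flow (1) satisfies $\|F^t\psi-F^t\psi'\|\le e^{\Lambda t}\|\psi-\psi'\|$ for $t\ge0$.*

*Proof.* Let $v$ be the difference of two solutions of (1) in $\mathbb R^N$. By the mean value theorem, $\dot v_i=\sum_jw_{ij}(v_j-v_i)$ with $|w_{ij}|\le A_j$. If $v_p$ is a largest component and $v_q$ a smallest, then
$$\dot v_p-\dot v_q\le\sum_jA_j\big[(v_p-v_j)+(v_j-v_q)\big]=\Lambda(v_p-v_q).$$
Gronwall's inequality finishes the proof. ∎

### A.2. Response sets that are not contractible

If errors were too rare, we could avoid them by a continuous choice of initial state, and this would contract an essential sphere in $R$. Such avoidance arguments belong to the theory of waist inequalities (Gromov, 2003; compare Huo et al., 2026, Proposition 3.1), and we use one only as a tool. The Gaussian interpolation below is the device of Maurey and Pisier (Pisier, 1986).

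**Lemma 2.** *Let $B\subset\mathbb R^N$ be closed and let $0<r\le1$. Suppose the open Euclidean $r$-neighborhood of $B$ has standard Gaussian measure at most $p$. Let $x_0,\dots,x_n$ be independent standard Gaussian vectors, and put $\Gamma(s)=\sum_i s_ix_i/|s|$ for $s$ in the standard $n$-simplex $\Delta$, where $|s|$ is the Euclidean norm. Then*
$$P\{\Gamma(\Delta)\cap B\ne\emptyset\}\le C_n\,p\,r^{-n}.$$

*Proof.* Put $u(x)=\max\{0,1-\operatorname{dist}(x,B)/r\}$ and $w=u\circ\Gamma$. If $\Gamma(s^*)\in B$, then $w(s^*)=1$. Morrey's inequality, on the copy of $\Delta$ contracted by the factor $r$ about $s^*$, then gives
$$1\le C_n'r^{-n}\int_\Delta\big(w^{n+1}+r^{n+1}|\nabla w|^{n+1}\big)\,ds. \tag{4}$$

For fixed $s$, the vector $\Gamma(s)$ is standard Gaussian. Because $s/|s|$ has constant length, the derivative of $\Gamma$ in a unit direction is independent of $\Gamma(s)$. Its covariance is at most $(n+1)I$. Almost everywhere, $|\nabla u|\le1/r$, and both $u$ and $\nabla u$ vanish outside the $r$-neighborhood of $B$.

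Conditioning on $\Gamma(s)$, we see that the integrand in (4) has expectation at most $C_n''p$. Markov's inequality gives the result. ∎

*Proof of Theorem 1.* Write the initial phases as $\sigma x$, with $x$ standard Gaussian in $\mathbb R^N$, and let $G(y,x)$ be the response at time $t$. Put
$$p=\sup_yP_y(t,\eta),\qquad r=\min\Big\{1,\frac{he^{-\Lambda t}}{2\sigma}\Big\},\qquad B_y=\Big\{x:\operatorname{dist}(G(y,x),y)\ge\frac{\eta+\eta_0}2\Big\}.$$
By Lemma 1, every point at distance less than $r$ from $B_y$ gives an error greater than $\eta$. So Lemma 2 applies to each $B_y$.

Let $g:S^n\to R$ be a continuous map that is not null-homotopic. The sphere has arbitrarily fine triangulations in which each $n$-simplex meets at most $D_n$ others. For example, subdivide barycentrically a fine grid on the boundary of a cube. Choose one so fine that, for every $x$, the function $s\mapsto\operatorname{dist}(G(g(s),x),g(s))$ varies by less than $(\eta_0-\eta)/2$ on each simplex. This is possible because $G$ is continuous, and periodic in $x$.

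Attach independent standard Gaussian vectors to the vertices and interpolate as in Lemma 2. The interpolations agree on common faces, so they define a continuous map $\Gamma:S^n\to\mathbb R^N$. Fix a point $s_\tau$ in each $n$-simplex $\tau$, and call $\tau$ *bad* if $\Gamma(\tau)$ meets $B_{g(s_\tau)}$.

We use the Lovász local lemma (Alon and Spencer, 2008, Chapter 5). Suppose finitely many events each have probability at most $q$, each is mutually independent of all but $D$ of the others, and $eq(D+1)\le1$. Then with positive probability none occurs.

Hence, if $e(D_n+1)C_npr^{-n}\le1$, some choice of $\Gamma$ has no bad simplex. The map $s\mapsto G(g(s),\Gamma(s))$ is then everywhere less than $\eta_0$ from $g$, and so is homotopic to $g$. But this map is null-homotopic: first let the response time decrease to zero, and then scale $\Gamma$ to zero. The contradiction shows that $p>r^n/(e(D_n+1)C_n)$. ∎

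### A.3. Two conditioned responses

*Proof of Theorem 2.* Choose $0<h\le1$ so that points less than $h$ apart have readouts less than $\eta$ apart. Put $r=he^{-\Lambda t}$ and $k=\lfloor N/2\rfloor$, and note that $d-k\le k$. Consider the subtori
$$V=\mathbb T^k\times\{u\},\qquad V'=\{u'\}\times\mathbb T^{d-k}.$$
Their intersection number modulo 2 is one. This number is invariant under homotopy, so $F_y^t(V)$ and $F_{y'}^t(V')$ share a point $z$.

The response $b(z)$ is at least $2\eta$ from $y$ or from $y'$. In the first case, Lemma 1 shows that $V$ contains an open cube of side $r$ consisting of errors for $y$. In the second case the same holds for $V'$ and $y'$. So the relative measures of the two error sets, in $V$ and $V'$ respectively, add up to at least $(r/2\pi)^k$. Averaging over $u$ and $u'$ proves the theorem. ∎

For the contrast of Section 5, note that $b$ is continuous near the circle $\psi_2=0$ and nonpositive on it. This circle meets the image under $F_1^t$ of every circle $\psi_1=u$. The same argument gives $P_1(t,1/2)\ge ce^{-3\alpha t}$.

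*Proof of Theorem 3.* The vector field (1) is invariant under a common rotation, so its divergence equals that of the induced field on $\mathbb T^d$. By (2), this divergence is
$$-\sum_{i\ne j}k_{ij}\cos(\varphi_i-\varphi_j+\delta_{ij})=\alpha\int\Big(N-\Big|\sum_ie^{\mathrm i(\varphi_i+\xi_i)}\Big|^2\Big)dQ(\xi)\le N\alpha .$$
Liouville's formula gives $\mu(F_y^{-t}B)\ge e^{-N\alpha t}\mu(B)$ for every measurable $B$, and likewise for $y'$. The sets $\{\operatorname{dist}(b,y)>\eta\}$ and $\{\operatorname{dist}(b,y')>\eta\}$ cover $\mathbb T^d$, so their measures add up to at least one. ∎

### A.4. The all-to-all network and the median

The proof of Theorem 4 uses the cyclic product of chords. This product is a constant of motion for cosine coupling (Watanabe and Strogatz, 1994), and its growth rate for other lags appears in Taga (2026). We use its reciprocal as a density, in the manner of Rantzer (2001).

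*Proof of Theorem 4.* Put $\theta_i=\varphi_i-\xi_i$ and $c_i=\sum_jA_j\cos(\theta_j-\theta_i)$, so that $|c_i|\le\Lambda$. The divergence of (3) is $\Lambda-\sum_ic_i$. For distinct phases,
$$\frac d{dt}\log\Big|\sin\frac{\theta_i-\theta_j}2\Big|=-\sum_rA_r\cos\Big(\theta_r-\frac{\theta_i+\theta_j}2\Big)\cos\frac{\theta_i-\theta_j}2=-\frac{c_i+c_j}2. \tag{5}$$
In particular, distinct phases keep their cyclic order.

Fix one such order. Let $g_1,\dots,g_N>0$ be the gaps between neighboring phases, which add up to $2\pi$, and put $\Pi=\prod_i\sin(g_i/2)$. Each oscillator borders two gaps, so (5) gives $d\log\Pi/dt=-\sum_ic_i$. Liouville's formula therefore reads
$$\det DF^t(x)=e^{\Lambda t}\,\frac{\Pi(F^tx)}{\Pi(x)}.$$
Each factor of $\Pi$ is at most one, and by (5) it changes by a ratio of at most $e^{\Lambda t}$ in time $t$. For a set $B$ of states with the given order, it follows that
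$$\mu(F^{-t}B)=e^{-\Lambda t}\int_B\frac{\Pi(F^{-t}z)}{\Pi(z)}\,d\mu(z)\le e^{-\Lambda t}\int_B\prod_i\min\Big\{e^{\Lambda t},\frac1{\sin(g_i/2)}\Big\}\,d\mu. \tag{6}$$

If $\|\psi-\xi\|\ge\varepsilon$, no gap exceeds $2\pi-\varepsilon$. The two largest gaps then lie in $[\varepsilon/N,\,2\pi-\varepsilon]$, so their factors in (6) are bounded. Divide this set of states according to which gaps are the two largest, and use all gaps but the largest as coordinates. Each of the other $N-2$ factors has integral $O(1+\Lambda t)$. Summing over the finitely many cases and orders proves the estimate.

For the circle, take $\xi_j=y$ for $j\ge1$ and $b(\psi)=\psi_1$. This model has exponent at least $\Lambda$, and Theorem 1 gives the reverse inequality. For the interval $[-1,1]$, take $\xi_j=\arccos y$ and $b(\psi)=\cos\psi_1$. ∎

*Proof of Theorem 5.* Use (3) with $\xi_j=\arccos y$ for $j\ge1$, and let $b$ be the median of $\cos\psi_1,\dots,\cos\psi_d$. The deviations $\theta_j=\psi_j-\xi_j$ obey $\dot\theta_j=-\Lambda\sin\theta_j$, so $\tan(\theta_j/2)$ decays as $e^{-\Lambda t}$.

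Under $\mu$, the events $|\cos\psi_j(t)-y|>\eta$ are thus independent, and each has probability $O(e^{-\Lambda t})$, uniformly in $y$. An error in the median requires at least $\lceil d/2\rceil=\lfloor N/2\rfloor$ of them. Theorem 2 gives the reverse inequality. ∎

### A.5. Fixed points of a detuned feedforward network

Fix $0<\varepsilon<1$. Oscillator $0$ receives no input. We call $1,\dots,M$ the *reference* oscillators and $M+1,\dots,d$ the *voters*. With $\psi_0=0$ and detunings $\nu_j=\omega_0-\omega_j$, the network is
$$\dot\psi_j=-\nu_j+\sum_{i=0}^{\min(j-1,M)}A_i\cos(\psi_j-\psi_i),\qquad j=1,\dots,d. \tag{7}$$
It has the form (1), with lags $-\pi/2$.

Put $\rho_0=A_0$. For $1\le j\le M$, choose $\gamma_j\in(0,\pi/2)$ with $\cos\gamma_j>1-\varepsilon$, and set
$$\nu_j=\rho_{j-1}\cos\gamma_j,\qquad \rho_j=|\rho_{j-1}+A_je^{\mathrm i\gamma_j}| .$$
For the voters, require $|\nu_j|<\varepsilon\rho_M$. These conditions describe a nonempty open set of vectors $\nu\in\mathbb R^d$, which we call *admissible*. Since $\rho_j\ge\rho_{j-1}+A_j\cos\gamma_j$, we have $\rho_M\ge(1-\varepsilon)(A_0+\dots+A_M)$.

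Let $Z_j=\sum_{i\le j}A_ie^{\mathrm i\psi_i}$. At every fixed point, $|Z_j|=\rho_j$ for all $j\le M$. Indeed, if $|Z_{j-1}|=\rho_{j-1}$, then $\dot\psi_j=0$ means $\psi_j=\arg Z_{j-1}\pm\gamma_j$, and both signs give $|Z_j|=\rho_j$. Each voter likewise has exactly two positions of rest.

The Jacobian $J$ of (7) is lower triangular. Its diagonal entry $a_j=\partial\dot\psi_j/\partial\psi_j$ is negative at one of the two positions of oscillator $j$ and positive at the other. We call the oscillator *stable* or *unstable* accordingly. So there are $2^d$ fixed points, all hyperbolic and smooth in $\nu$. The *index* $\operatorname{ind}p=\dim W^u(p)$ of a fixed point is its number of unstable oscillators. An unstable voter has
$$a_j=\sqrt{\rho_M^2-\nu_j^2}\ >\ \lambda:=(1-\varepsilon)^2(A_0+\dots+A_M). \tag{8}$$

Every trajectory converges to a fixed point. To see this, suppose the coordinates before $\psi_j$ converge. The equation for $\psi_j$ then converges uniformly to an autonomous equation on the circle with two simple zeros. At late times, outside any given small arcs around the zeros, $\psi_j$ moves toward the stable zero with speed bounded below. Hence $\psi_j$ converges. The same argument applies as $t\to-\infty$.

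The next lemma is a version of the Kupka–Smale theorem in which only the frequencies are perturbed. The test by solutions of the adjoint equation is standard (Palmer, 1984).

**Lemma 3.** *For almost every admissible $\nu$, every nonconstant trajectory runs from a fixed point $p$ to a fixed point $q$ with $\operatorname{ind}q<\operatorname{ind}p$. The same holds in every subsystem obtained by deleting voters.*

*Proof.* Fix two branches of fixed points $p(\nu)$ and $q(\nu)$, possibly equal. By the stable manifold theorem with parameters,
$$\mathcal U=\{(z,\nu):z\in W^u(p(\nu))\},\qquad \mathcal S=\{(z,\nu):z\in W^s(q(\nu))\}$$
are immersed manifolds of dimensions $d+\operatorname{ind}p$ and $2d-\operatorname{ind}q$. Their tangent vectors are the pairs $(v(0),\beta)$ for which the solution of $\dot v=J(t)v-\beta$ is bounded for $t\le0$ and for $t\ge0$, respectively. Every $\beta$ occurs in each tangent space.

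Suppose a covector $(w_0,\zeta)$ annihilates both tangent spaces at a common point. Let $\dot w=-J^{\mathsf T}w$ with $w(0)=w_0$. Taking $\beta=0$ shows that $w_0$ annihilates the tangent spaces of $W^u(p)$ and $W^s(q)$. By hyperbolicity, $w$ therefore decays exponentially in both directions of time. Integrating $\frac d{dt}(w\cdot v)=-w\cdot\beta$ over the two half-lines gives
$$\zeta=\int_{-\infty}^0w\,dt=-\int_0^\infty w\,dt ,$$
so $\int_{\mathbb R}w\,dt=0$.

If $w\not\equiv0$, let $w_j$ be its last component that is not identically zero. By triangularity, $\dot w_j=-a_jw_j$. Then $w_j$ never vanishes, and its integral is not zero. Hence $w_0=0$ and $\zeta=0$, which means that the intersection is transverse.

Thus $\mathcal U\cap\mathcal S$ is an immersed manifold of dimension $d+\operatorname{ind}p-\operatorname{ind}q$. If $\operatorname{ind}p\le\operatorname{ind}q$, this is at most $d$. On a nonconstant trajectory, $(\dot\psi,0)$ is a nonzero tangent vector in the kernel of the projection to $\nu$, so $\nu$ is a critical value of that projection. By Sard's theorem these values form a null set. The proof applies equally to each subsystem, and there are finitely many subsystems and pairs $p,q$. ∎

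We fix such a $\nu$ and write $F^t$ for the flow of (7). Write $p\succeq q$ if a finite, possibly empty, chain of trajectories leads from the fixed point $p$ to the fixed point $q$. By Lemma 3 this is a partial order. The following compactness facts are familiar for Morse–Smale flows (Palis and de Melo, 1982).

**Lemma 4.** *(a) If $x_n$ tends to a fixed point $p$, and $F^{t_n}x_n\to z$ with $t_n\ge0$, then $z\in W^u(q)$ for some $q\preceq p$.*

*(b) If $U$ is an open set containing all fixed points, there is $T$ such that no forward trajectory spends a total time greater than $T$ outside $U$.*

*Proof.* We pass to subsequences freely. Let $B$ be a small closed ball about $p$ containing no other fixed point. Suppose $x_n\to p$ and the trajectories of the $x_n$ leave $B$. Their first exit times tend to infinity, so the exit points converge to some $w\in\partial B$ whose backward trajectory stays in $B$. Thus $w\in W^u(p)$, and its forward limit $p'\preceq p$ has smaller index. If $s_n\to\infty$ slowly enough, the points reached a time $s_n$ after the exits converge to $p'$.

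For (a), use induction on $\operatorname{ind}p$. If the segments up to time $t_n$ stay in $B$, then either $z=p$ or the backward trajectory of $z$ stays in $B$, so $z\in W^u(p)$. If they leave $B$ with a bounded time remaining, $z$ lies on the trajectory of $w$. Otherwise the induction hypothesis applies at $p'$.

For (b), suppose the time spent outside $U$ tends to infinity along a convergent sequence of initial points. After discarding initial segments of slowly growing length, we may assume that the sequence converges to a fixed point $p$. Choose such a sequence with $\operatorname{ind}p$ least, and take $B\subset U$. The first paragraph yields another such sequence converging to $p'$, a contradiction. ∎

### A.6. Time of convergence

Let
$$S=\bigcup_{\operatorname{ind}p<\ell}W^u(p).$$
Every point of $W^u(p)$ is reached from points arbitrarily near $p$, so Lemma 4(a) shows that $S$ is compact.

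**Lemma 5.** *For every open set $O\supset S$ there is $C$ such that*
$$\mu\{x:F^tx\notin O\}\le Ce^{-(\ell-M)\lambda t}\qquad(t\ge0).$$

*Proof.* By Lemma 4(a) and (8), the fixed points have disjoint open neighborhoods $U_p$ with the following properties.

1. If $\operatorname{ind}p<\ell$, forward trajectories from $U_p$ stay in $O$.
2. A trajectory can visit $U_p$ and later $U_q$ only if $p\succeq q$.
3. If voter $j$ is unstable at $p$, then $a_j>\lambda$ throughout $U_p$.

Let $T$ be given by Lemma 4(b) for the union of these neighborhoods. Suppose $t>T$ and $F^tx\notin O$. During $[0,t]$ the trajectory visits at least one $U_p$. By property 1, all fixed points so visited have index at least $\ell$. By property 2, they lie on a single chain of trajectories $p_1\to\dots\to p_s$ with $\operatorname{ind}p_s\ge\ell$.

We claim that at least $\ell-M$ voters are unstable at every point of this chain. Let $\kappa(p)$ be the number of unstable reference oscillators at $p$. For a link $p\to q$, let $V$ be the set of voters that are stable at $p$ and unstable at $q$. Delete all other voters. In the resulting subsystem the two endpoints have indices $\kappa(p)$ and $\kappa(q)+|V|$. Lemma 3 gives
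$$|V|\le\kappa(p)-\kappa(q).$$
Summing over the links, at most $M-\kappa(p_s)$ voters ever pass from stable to unstable. At least $\ell-\kappa(p_s)$ voters are unstable at $p_s$. Subtracting proves the claim.

Since $|a_j|\le\Lambda$ everywhere, property 3 shows that each of these $\ell-M$ voters satisfies
$$\int_0^ta_j(F^\tau x)\,d\tau\ge\lambda t-(\lambda+\Lambda)T. \tag{9}$$

Now condition on the initial phases of the reference oscillators. Under $\mu$ the voters are then independent. For each voter, the exponential of the left side of (9) is the derivative of the circle diffeomorphism $\psi_j(0)\mapsto\psi_j(t)$, and so has mean one. By Markov's inequality, (9) has conditional probability at most $e^{-\lambda t+(\lambda+\Lambda)T}$. A union bound over the sets of $\ell-M$ voters completes the proof. ∎

### A.7. Coding the responses

It remains to assign disjoint translates of $S$ to the different responses. Let $D\subset\mathbb R^d$ be the preimage of $S-S\subset\mathbb T^d$. Each unstable manifold in $S$ is a smooth image of $\mathbb R^{\ell-1}$. So $D$ is a countable union of images of smooth maps $f:\mathbb R^{2\ell-2}\to\mathbb R^d$.

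For one such $f$, consider the triples $(L,v,s)$, where $L:\mathbb R^m\to\mathbb R^d$ is linear, $v\ne0$, and $Lv=f(s)$. Since $L\mapsto Lv$ is onto, these triples form a manifold of dimension
$$dm+m+(2\ell-2)-d .$$
This is less than $dm$, because $2\ell\le N-m$ and $d=N-1$. The projection of the manifold to the space of maps $L$ therefore has measure zero. Hence there is an $L$ with $Lv\notin D$ for all $v\ne0$.

For this $L$, the map $(z,y)\mapsto z+Ly$ embeds the compact set $S\times R$ in $\mathbb T^d$. On its image define
$$b(z+Ly)=y.$$
A compact contractible polyhedron is an absolute retract (Borsuk, 1967). So every continuous map into it from a closed subset of a metric space extends continuously, and $b$ extends to a readout on all of $\mathbb T^d$.

For the conditioned response $y$, replace each $\psi_i$ on the right of (7) by $\psi_i-(Ly)_i$, with $(Ly)_0=0$. Only the phase lags change, and they depend continuously on $y$. Thus A1 and A2 hold, and
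$$F_y^t(x)=Ly+F^t(x-Ly).$$

Let $\eta>0$. By uniform continuity there is an open set $O\supset S$ such that $\operatorname{dist}(b(z+Ly),y)\le\eta$ for all $z\in O$ and $y\in R$. Lemma 5 and the translation invariance of $\mu$ give
$$\sup_yP_y(t,\eta)\le C'e^{-(\ell-M)\lambda t}.$$
The model does not depend on $\eta$, so its error exponent is at least $(\ell-M)\lambda$. Letting $\varepsilon\to0$ in (8) proves Theorem 6. ∎
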